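\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Eight States Suffice for Two-Sided $C^r$ Abstractions\\
of Bounded Dynamical Systems,\\
but Analytic Abstractions May Need Every State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many state variables does a model need in order to reproduce the observable
behaviors of a given system? We study this question for the Hausdorff distance
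between sets of output traces, taken in both directions and over unbounded time.
All systems are autonomous ordinary differential equations with bounded
trajectories and convex polytopes as initial sets. The answer depends on
regularity. For every finite $r$ and every positive tolerance, every such system,
of any dimension, has a $C^r$ model with eight states. In contrast, for every
$n\ge4$ there is an open set of real-analytic systems with $n$ states whose
Baire-generic member cannot be reduced at all. No analytic model with fewer
states matches its traces better than a constant output does, and neither does
any polynomial, ReLU or $\tanh$ model with any number of states. The same
construction gives $C^r$ systems for which no $C^\infty$ model beats a constant,
so the first result fails for $r=\infty$.
\end{abstract}

\section{Introduction}

Models of power networks, vehicles and chemical plants can have hundreds of
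continuous state variables, of which a monitor sees a few. The cost of
verification grows quickly with the number of variables, so an analyst will try
to replace such a model by a smaller one. A replacement that is used for detecting
attacks has two obligations. It must contain the behaviors of the plant, or the
monitor will raise false alarms. It must not contain much more, or an attacker
can hide in the surplus. Both obligations last for as long as the plant runs.
This paper asks how far the number of variables can be reduced under these
conditions.

\paragraph*{Role of Order and Regularity}
Following Mitra~\cite{Mitra}, call $B$ a \emph{$c$-abstraction} of $A$ if each
output trace of $A$ stays within $c$ of some output trace of $B$. That paper uses
the relation to measure the impact of attacks and proposes a simulation-based
procedure for checking it over bounded time. It takes the simpler model $B$ as
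given, and it names unbounded time as the real goal. We ask whether a simpler $B$
exists.

Let $\Delta(A,B)$ be the sum of the best abstraction constants in the two
directions, over unbounded time. This is a lenient measure. The models may have
different state spaces, and initial states may be matched in any way, even
discontinuously. The number of state variables of a model is its \emph{order}.
For systems with bounded trajectories and convex polytopes as initial sets, our
contributions are the following.
\begin{enumerate}
\item[(a)] For every system $A$, every $c>0$ and every finite $r$, there is a
$C^r$ system $B$ of order eight with $\Delta(A,B)\le c$
(Theorem~\ref{thm:eight}). No stability or hyperbolicity is assumed.
\item[(b)] For every $n\ge4$ we construct an open set of systems of order $n$ with
output in $[0,1]$. A generic analytic member $A$ of this set has
$\Delta(A,B)\ge1$ for every analytic $B$ of order less than $n$, and for every
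polynomial, ReLU or $\tanh$ model $B$ of any order (Theorem~\ref{thm:hard}). The
constant output $1/2$ already achieves the value $1$.
\item[(c)] On the same open set, the same bound separates generic $C^\infty$
systems from all analytic models, and generic $C^r$ systems from all $C^\infty$
models.
\end{enumerate}
Part (b) rests on two estimates. Arbitrarily small analytic attacks on a system
in our open set can write $\Omega(T^n)$ bits into its set of traces of duration
$T$. An analytic model of order $n-1$ can express only $o(T^n)$ such bits.

Reduction with a guaranteed output error is usually derived from a bisimulation
function or an incremental stability property~\cite{GP,TAJP}. Recurrent networks
approximate any system over bounded time~\cite{FN} and suitably stable systems
over unbounded time~\cite{HR}. Part (b) shows that some hypothesis of the latter
kind is needed even when initial states can be rematched. Bournez and
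Pouly~\cite{BP} approximate any single continuous signal for all time by a
polynomial equation, with no bound on the state. Pan and B\"olcskei~\cite{PB}
study the Hausdorff distance between solution sets on a fixed horizon, and metric
entropy limits for fading-memory systems appear in~\cite{PHB}. Obstructions to
smoother models are known for exact notions of equivalence, both
topological~\cite{Har,DN} and measurable~\cite{OAI}. We know of no earlier result
giving either a universal order or an order hierarchy at a fixed tolerance over
unbounded time.

The pair of theorems parallels the history of Hilbert's thirteenth problem, and
we borrow from both sides of it. The construction in (a) uses five staggered
families of cells, as in the superposition theorems of Kolmogorov~\cite{Kol} and
Ostrand~\cite{Ost}. It stores digits in a horseshoe~\cite{Moore} and steers
trajectories by tiny corrections that are amplified later, a device familiar from
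constructions of wandering domains~\cite{CV,KS}. The proof of (b) follows
Vitushkin's strategy of comparing the sizes of function classes~\cite{Vit,KT}. To
make a function of $n-1$ variables visible in coarse traces, it uses a blender in
the sense of Bonatti and D\'iaz~\cite{BD}.

\subsection{The Science}

\begin{quote}
\emph{``Since all models are wrong the scientist cannot obtain a `correct' one by
excessive elaboration.''} ---G.~E.~P.~Box, \emph{Science and Statistics} (1976).
\end{quote}

An observer with one imprecise sensor and unlimited patience can hope to learn
the set of traces of a plant up to a fixed tolerance. One may ask whether this
information says anything about the number of hidden variables. Our results show
that it depends on what the observer assumes about the laws of motion. If they
are only finitely differentiable, no such evidence can establish that there are
more than eight variables. If they are analytic, it can force any given number.

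\section{Dynamical Systems}

We write $|\cdot|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm.
The letter $C$ denotes constants that may change from line to line.

\begin{definition}
A \emph{system} of order $n$ is a tuple $A=\langle\Theta,f,g\rangle$, where
$\Theta\subset\R^n$ is a nonempty compact convex polytope, $f$ is a locally
Lipschitz vector field on an open set containing $\Theta$, and $g$ is a continuous
map from this open set to $\R^m$. We require that the trajectories $\xi_x$ of $f$
from the points $x\in\Theta$ stay in one compact subset of the domain for all
$t\ge0$. The functions $\nu_x=g\circ\xi_x$ are the \emph{traces} of $A$.
\end{definition}

A system is called $C^r$, $C^\infty$ or \emph{analytic} if $f$ is. It is
\emph{parametric} if $f$ is a polynomial or a finite feedforward network with ReLU
or $\tanh$ activations, with arbitrary real coefficients. The restrictions on
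trajectories and initial sets prevent a model from storing all the traces of
another system in an initial Cantor set, or in the values of $g$ on an unbounded
region.

\paragraph*{Trace metrics}
For systems with the same output dimension and $0<T\le\infty$, let
\[
\dist_T(A,B)=\sup_{\nu}\ \inf_{\nu'}\ \sup_{0\le t<T}|\nu(t)-\nu'(t)|,
\]
where $\nu$ and $\nu'$ range over the traces of $A$ and $B$, respectively. Thus
$B$ is a $c$-abstraction of $A$ up to time $T$ when $\dist_T(A,B)\le c$. This
quantity is nondecreasing in $T$ and satisfies the triangle inequality. We put
\[
\Delta(A,B)=\dist_\infty(A,B)+\dist_\infty(B,A).
\]

\paragraph*{Example}
Suppose the output of $A$ takes values in $[0,1]$. The system $B$ with one
motionless state and output $1/2$ has $\Delta(A,B)\le1$.

\subsection{Working with Boxes}

Both constructions start from affine maps on boxes. The following standard fact
turns them into flows.

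\begin{lemma}\label{lem:box}
Let $d\ge2$, let $R_1,\dots,R_k\subset\R^d$ be disjoint closed boxes, and let
$F_1,\dots,F_k$ be affine maps with positive determinants and disjoint images
$F_i(R_i)$. There is a smooth, compactly supported, time-dependent vector field
whose time-one map equals $F_i$ on $R_i$ for every $i$.
\end{lemma}

\begin{proof}
Since $d\ge2$, the centers of the boxes can be moved to the centers of their images
without collisions. Shrink each box about its center until it is very small.
Carry it along with its center, deforming its linear part through matrices of
positive determinant to a small multiple of that of $F_i$. Then expand it onto
$F_i(R_i)$. The boxes are disjoint at all times, so their affine velocity fields
can be combined with cutoff functions.
\end{proof}

\subsection{Discrepancy and Description Length}

Let $\xi$ and $\xi'$ be trajectories of $f$ and $f'$. If $f'$ is $L$-Lipschitz on a
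set containing both, and $|f-f'|\le\zeta$ along $\xi$, then Gr\"onwall's inequality
gives
\begin{equation}\label{eq:gronwall}
|\xi(t)-\xi'(t)|\le\bigl(|\xi(0)-\xi'(0)|+\zeta t\bigr)e^{Lt}.
\end{equation}

A set of functions \emph{costs $s$ bits on $Z$ at accuracy $\zeta$} if it can be
split into at most $2^s$ parts so that any two members of a part differ by at most
$\zeta$ on $Z$. We use two classical estimates~\cite{KT}, for $0<\zeta\le1/2$.
\begin{enumerate}
\item[(E1)] The holomorphic functions on an open set $\Omega\subset\C^d$ that are
bounded by $R\ge1$ cost $O(\log^{d+1}(R/\zeta))$ bits on any fixed compact subset
of $\Omega$.
\item[(E2)] A $C^r$-bounded set of functions on a box in $\R^d$ costs
$O(\zeta^{-d/r})$ bits.
\end{enumerate}

\section{An Abstraction with Eight States}

\begin{theorem}\label{thm:eight}
Let $A$ be a system of any order and output dimension, let $c>0$, and let $r\ge1$
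be an integer. There is a $C^r$ system $B$ of order $8$, with a line segment as
initial set and a polynomial output map, such that $\Delta(A,B)\le c$.
\end{theorem}

The variables of $B$ are five registers $w=(w_i)_{i\in\Z/5}$, a scratch variable
$v$, an address $z$ and a phase $\theta$. Each register plays a stored string of
outputs, and $B$ reports the median of the five. A register must sometimes be
refilled, and it also fails on small gaps in the initial segment. We arrange that
at most two registers fail at once.

\subsection{Description of the Machine}

It suffices to reach the tolerance $6c$. Composing a Peano curve with the
nearest-point projection onto $\Theta$ gives a H\"older map from $[0,1]$ onto
$\Theta$. Write $\nu_s$ for the trace of $A$ that starts at the image of $s$. We may
rescale time in both systems. By~\eqref{eq:gronwall} and uniform continuity, we can
therefore assume that for some integer $q\ge1$ and all integers $j\ge0$,
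\begin{equation}\label{eq:modulus}
|\nu_s(t)-\nu_{s'}(j)|\le c\quad\text{whenever }|t-j|\le1\text{ and }
|s-s'|\le2^{-q(j+1)}.
\end{equation}
Fix a finite set $Y\subset\R^m$ that comes within $c$ of every output value of $A$.

\paragraph*{Schedule}
For each $k\ge2$, register $k\bmod5$ is \emph{serviced} during the steps
$2^k\le j<2^{k+1}$. It is \emph{erased} during the first half of these steps and
\emph{loaded} during the second half. Let $\gamma_j\in\{0,1\}^5$ be the indicator of
the register being erased at step $j$, or zero if there is none.

\emph{Run $k$} is the working period of register $k\bmod5$ that precedes this
service. It consists of the steps $j_k\le j<2^k$, where $j_k=0$ for $k\le6$ and
$j_k=2^{k-4}$ for $k\ge7$. Put $\ell_k=2^{-q2^k}$. The \emph{gaps} of run $k$ are the
open intervals of radius $\ell_{k+5}$ about the odd multiples of $\ell_k$ in
$[0,1]$. Its \emph{cells} are the components of the rest of $\R$. Each cell contains
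exactly one even multiple $s^*\in[0,1]$ of $\ell_k$.

A register is \emph{reliable} at $(s,j)$ if $j$ belongs to one of its runs and $s$
to a cell of that run. If runs $k<k'$ overlap in time, then $k'\le k+4$. The centers
of their gaps are at least $\ell_{k'}>2\ell_{k+5}$ apart, so their gaps are disjoint.
At most one register is serviced at a time. Hence
\begin{equation}\label{eq:three}
\text{at every $(s,j)$, at least three registers are reliable.}
\end{equation}

\paragraph*{Contents}
Label the pairs in $Y\times\{0,1\}^5$ by the \emph{digits} $3,6,9,\dots$, and add a
blank digit $0$. Let $M$ be twice the largest digit, and let $b\ge M$ be a base to
be chosen. Consider a cell of run $k$ with its point $s^*$. For each step $j$ of the
run, choose $y_j\in Y$ within $c$ of $\nu_{s^*}(j)$, and let $a_j$ be the digit of
$(y_j,\gamma_j)$. On this cell put
\[
W_k(s)=\sum_{j_k\le j<2^k}a_j\,b^{-(j-j_k)}\in[0,M].
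\]
Interpolate across the gaps with rescaled copies of one smooth monotone step
function. Then $\|W_k\|_{C^r}\le C\ell_{k+5}^{-r}$, with $C$ independent of $k$ and
$b$. We fix $b$ so large that
\begin{equation}\label{eq:load}
\bigl\|b^{-2^{k-1}}W_{k+5}\bigr\|_{C^r}\le8^{-r2^{k+1}}\qquad(k\ge2).
\end{equation}
Let $W^0(s)\in\R^5$ have $W_k(s)$ in position $k\bmod5$, for $2\le k\le6$.

\paragraph*{Operations}
Choose a smooth decoder $\R\to\R^m\times[0,1]^5$ that equals $(y,\gamma)$ within
distance $1$ of the digit of $(y,\gamma)$. Let $\mathrm{Med}(w)$ be the coordinatewise
median of the five decoded outputs. Let $\Gamma_i(w)$ be a smooth $[0,1]$-valued
function of the sum of the five decoded $i$th flags, equal to $0$ when this sum is at
most $2$ and to $1$ when it is at least $3$. If three registers decode to the same
flag vector $\gamma\in\{0,1\}^5$, then $\Gamma(w)=\gamma$ whatever the other two hold.

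By Lemma~\ref{lem:box} there is a diffeomorphism $H$ of the plane, generated by a
field supported in a square $[-M',M']^2$ with $M'\ge M$, such that for every digit $a$,
including the blank,
\[
H(u,v)=\bigl(b(u-a),\,v+a\bigr)\qquad\text{if }|u-a|\le M/b\text{ and }|v|\le1.
\]
One step of the machine consists of the following operations. The number
$\lambda\in(0,1)$ and the table $U:\R\to\R^5$ are chosen below.
\begin{enumerate}
\item \emph{Erase.} Follow $\dot w_i=(\log\lambda)\,\Gamma_i(w)\,w_i$, $i\in\Z/5$, for
unit time.
\item \emph{Shift.} For each $i$ in turn, replace $(w_i,v)$ by $H(w_i,v)$ and then $v$
by $v/M'$.
\item \emph{Look up.} Replace $w$ by $w+U(z)$ and then $z$ by $z/4$.
\end{enumerate}
The initial states are $(w,v,z)=(W^0(s),0,1+s)$ for $s\in[0,1]$.

\subsection{Smoothness and Soundness of the Machine}

To define $U$, we first describe an \emph{ideal execution} $X_j(s)=(w,v)$ for
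$s\in\R$. It starts from $X_0(s)=(W^0(s),0)$. At step $j$ it multiplies the register
being erased, if any, by $\lambda$, and then performs Shift. At the last erasing step
of service $k$ it finishes by overwriting that register with
$b^{-2^{k-1}}W_{k+5}(s)$. Let $u_j(s)\in\R^5$ be the change made by overwriting at
step $j$, with $u_j=0$ at all other steps.

\begin{proposition}\label{prop:ideal}
For small enough $\lambda$, the ideal execution has these properties.
\begin{enumerate}
\item[(a)] Always $|w|\le M'$ and $|v|\le1$. A register that is reliable at $(s,j)$
begins step $j$ with a value in $[a_j,a_j+M/b]$.
\item[(b)] $\|u_j\|_{C^r}\le2\cdot8^{-rj}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The bounds hold because $H$ preserves $[-M',M']^2$. A register being loaded lies
in $[0,M/b]$ at each of its $2^{k-1}$ loading steps, so each of these steps multiplies
it by $b$. Thus every run $k$ begins with $W_k(s)$ in its register. If $s$ lies in a
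cell of the run, each later Shift removes the leading digit.

(b) Shift is a smooth map with bounded derivatives that does not depend on $\lambda$.
Multiplication by $\lambda$ does not increase derivatives with respect to $s$, and the
values written are controlled by~\eqref{eq:load}. The chain rule and induction give a
constant $\kappa\ge M'$, independent of $\lambda$, such that
\[
|\partial_s^{\,i}X_j|\le\kappa^{\,i(j+1)}\qquad(1\le i\le r).
\]
If $\lambda M'\le M/b$, each erasing step multiplies the erased register by exactly
$b\lambda$, for every $s$. The value overwritten in service $k$ therefore has $C^r$
norm at most $(b\lambda)^{2^{k-1}}\kappa^{r(2^k+1)}$. For small $\lambda$ this is at most
$8^{-r2^{k+1}}$ for all $k\ge2$. The overwriting occurs at a step $j<2^{k+1}$, so (b)
follows from~\eqref{eq:load}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eight}]
Let $\chi$ be smooth, equal to $1$ on $[0,1]$, and supported in $(-1/4,5/4)$. Define
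\[
U(z)=\sum_{j\ge0}(\chi u_j)(4^jz-1).
\]
The $j$th term has $C^r$ norm $O(2^{-rj})$, so $U$ is $C^r$. The terms have disjoint
supports, so $U(4^{-j}(1+s))=u_j(s)$ for $s\in[0,1]$.

We claim that the state of the machine after $j$ steps is $(X_j(s),4^{-j}(1+s))$.
Suppose this holds for $j$. Consider the path on which the register being erased is
multiplied by $\lambda^t$ and the others are constant. The reliable registers are
constant on it, so $\Gamma=\gamma_j$ along it, by~\eqref{eq:three} and
Proposition~\ref{prop:ideal}(a). This path is therefore the solution of Erase. Shift is
the same in both executions, and Look up adds $u_j(s)$. The claim follows.

By~\eqref{eq:modulus}, each reliable register decodes to an output within $2c$ of
$\nu_s(t)$ for all $t$ with $|t-j|\le1$. There are at least three such registers, so the
median $\mathrm{Med}$ at step $j$ has the same property.

Each operation is a composition of time-one maps of complete, possibly time-dependent,
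$C^r$ fields. Run these one after another within one unit of time, using smooth time
changes. This gives a $C^r$ flow on $\R^7\times\R/\Z$ with $\dot\theta=1$, whose return
map $F$ to $\theta=0$ is one step of the machine. Assign to the point reached from
$(X,0)$ at time $t\in[0,1]$ the output $(1-t)\mathrm{Med}(X)+t\,\mathrm{Med}(F(X))$. This
defines a continuous output map, and the trace with parameter $s$ stays within $2c$ of
$\nu_s$ for all time. The trajectories stay in a compact set.

Finally, the map
\[
(w,v,z,\theta)\mapsto\bigl(w-W^0(z-1),\ z,\ e^v\cos2\pi\theta,\ e^v\sin2\pi\theta\bigr)
\]
is a diffeomorphism onto an open subset of $\R^8$. It sends the initial states to a line
segment. Replace the output map by a polynomial within $c$ of it on the closure of the
reachable set. The traces of $A$ and $B$ are now both indexed by $s\in[0,1]$, and
corresponding traces are within $3c$. Hence $\Delta(A,B)\le6c$.
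\end{proof}

\section{Systems That Cannot Be Reduced}

Given a closed ball $\K\subset\R^n$, fix an open ball in $\C^n$ that is centered at the
origin and contains $\K$. Let $\Hol$ be the Banach space of bounded holomorphic vector
fields on this complex ball that are real at real points. A property is \emph{generic}
in an open subset of $\Hol$, $C^\infty(\K)$ or $C^r(\K)$ if it fails only on a countable
union of nowhere dense sets. By Baire's theorem it then holds on a dense set.

\begin{theorem}\label{thm:hard}
For every $n\ge4$ there are a closed ball $\K\subset\R^n$, a box $\Theta\subset\K$, a
smooth map $g:\K\to[0,1]$, and a nonempty $C^1$-open set $\U$ of vector fields on $\K$
pointing inward at the boundary, such that the systems $A_f=\langle\Theta,f,g\rangle$
have the following properties.
\begin{enumerate}
\item[(a)] For generic $f\in\U\cap\Hol$, we have $\Delta(A_f,B)\ge1$ for every analytic
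system $B$ of order less than $n$ and every parametric system $B$ of any order.
\item[(b)] For generic $f\in\U\cap C^\infty$, we have $\Delta(A_f,B)\ge1$ for every
analytic system $B$ of any order.
\item[(c)] For each integer $r\ge1$ and generic $f\in\U\cap C^r$, we have
$\Delta(A_f,B)\ge1$ for every $C^\infty$ system $B$ of any order.
\end{enumerate}
\end{theorem}

The set $\U\cap\Hol$ is nonempty because polynomials are $C^1$-dense. If an analytic
output map is preferred, $g$ can be replaced by a polynomial within $\eps$ of it, and the
bound becomes $1-2\eps$.

In the systems we construct, one coordinate is contracted during the first part of an
execution and expanded during the second. Its value at the transition is then determined
twice, by the past outputs and by the future outputs. An exponentially small push in that
coordinate makes the two values disagree, and the trace disappears.

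\subsection{Description of the Open Set}

Write points of $\R^{n-1}$ as $x=(x_1,u)=(x_1,x_2,\bar x)$, and let $e_2,e_3$ be the unit
vectors along $x_2,x_3$. We define $2^{n-2}+5$ affine \emph{branches} $F_a$ on boxes $R_a$.
Choose $E\ge2$ and disjoint intervals $I_a=[m_a-2/E,\,m_a+2/E]\subset(-1,1)$. On $R_a$ the
first coordinate ranges over $I_a$ and is sent to $E(x_1-m_a)$. The other coordinates are
as follows.
\begin{itemize}
\item There is one \emph{writer} for each $\omega\in\{\pm1\}^{n-2}$. It is defined for
$|u|\le1$ by $u\mapsto\lambda u+\omega/2$.
\item The \emph{exit} is defined for $|u|\le1$ by $u\mapsto\lambda u+10e_3$.
\item There are four \emph{readers}, $i=1,\dots,4$. They are defined for $|x_2|\le2$ and
$|\bar x-10e_3|\le5$ by
\[
x_2\mapsto\tfrac54x_2+\tfrac12(-1)^i,\qquad
\bar x\mapsto\tfrac1{20}(\bar x-10e_3)+(10+i)e_3 .
\]
\end{itemize}
Here $1/3<\lambda_0<\lambda<1/2$, and $\lambda_0$ is so close to $1/2$ that
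\begin{equation}\label{eq:alpha}
\alpha:=\frac{(n-2)\log2}{\log(1/\lambda_0)}+\frac{\log2}{\log(E+1)}>n-2 .
\end{equation}
The boxes are disjoint, and so are their images. The same holds for slightly larger boxes
$R_a^+$ that contain $R_a$ in their interiors.

Apply Lemma~\ref{lem:box} to the larger boxes. Add a phase $\theta\in\R/\Z$ with
$\dot\theta=1$, run the isotopy while $0.7<\theta<0.9$, and keep $x$ at rest otherwise. Take
$P>20$ so large that the isotopy is supported inside $(-P,P)^{n-1}$, and embed
$[-P,P]^{n-1}\times\R/\Z$ in $\R^n$ by
\[
(x,\theta)\mapsto\bigl((x_1+2P)\cos2\pi\theta,\ (x_1+2P)\sin2\pi\theta,\ u\bigr).
\]
Extend the field to a smooth field $f_0$ on a large ball $\K$ that points inward at the
boundary. Let $\Theta$ be the box $\{|x|\le1,\ \theta=0\}$. Note that $e_2$ is a constant
vector field in $\R^n$.

The output is a train of pulses. Choose $w\in(0,0.1)$ and phases $\theta_0=0$ and
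$\theta_a\in(0,1/2)$ that are pairwise more than $4w$ apart. Let $\beta_0,\beta_a$ be smooth
$[0,1]$-valued functions that equal $1$ at the corresponding phase and vanish at distance
$w$ or more from it. Let $\chi_a$ be a smooth $[0,1]$-valued function that equals $1$ near
$R_a$ and is supported in the interior of $R_a^+$. Put
\[
g(x,\theta)=\beta_0(\theta)+\sum_a\beta_a(\theta)\chi_a(x),
\]
and extend $g$ smoothly to $\K$ with values in $[0,1]$.

The set $\U$ is a small open ball about $f_0$ in $C^1(\K)$, which we shrink finitely many
times. Through the proof of Proposition~\ref{prop:detect}, $\eps$ denotes a quantity that
tends to zero with the radius of $\U$, while constants $C$ stay bounded. For $f\in\U$, the
phase speed is within $\eps$ of $1$, and $x$ drifts by at most $\eps$ during each rest. The
return map $F_f$ to $\theta=0$ is defined on $R_a^+$ and is $\eps$-close to $F_a$ in $C^1$. In
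particular, $F_f$ is $(E+1)$-Lipschitz on each box. On each writer box and on the exit box it
satisfies $|F_f(x)-F_f(y)|\ge\lambda_0|x-y|$.

\subsection{Detecting Small Attacks}

Let $\E(f)$ be the compact set of points $x^0$ that have a two-sided $F_f$-orbit
$x^j\in R_{a_j}$ in which $a_j$ is a writer for $j\le-2$, the exit for $j=-1$, and a reader
for $j\ge0$. The trajectory through such a point crosses the \emph{gate}
\[
\G=\{(x,\theta):\ |x_1|<3,\ |u-10e_3|<0.6,\ 0.1<\theta<0.4\}
\]
during step $0$. It does not meet $\G$ during any other step, since $x_3^j\le1$ for $j<0$ and
$x_3^j\ge10.7$ for $j>0$.

\begin{proposition}\label{prop:large}
For every $f\in\U$, each finite word of writers occurs immediately before the exit in the orbit
of some point of $\E(f)$. Moreover, $\E(f)$ carries a probability measure that gives mass at
most $C\rho^\alpha$ to every cube of side $\rho$.
\end{proposition}

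\begin{proof}
A \emph{strand} is the graph of a $\frac1{10}$-Lipschitz function $x_1\mapsto u$ on $[-1,1]$.
Suppose the part of a strand over $I_a$ lies in $R_a$. Its image under $F_f$ has slope at most
$(\frac18+\eps)/(E-\eps)\le\frac1{10}$ and extends over $[-1,1]$, so it contains a strand.

Writers preserve the condition $|u|\le1$. Call a strand \emph{readable} if $|x_2|\le1$ and
$|\bar x-10e_3|\le5$ on it. The exit produces readable strands. On a readable strand, $x_2$ lies
entirely in $[-\frac15,1]$ or entirely in $[-1,\frac15]$. The two readers with the appropriate
sign send this interval into $[-\frac34-\eps,\frac34+\eps]$, so both produce readable strands.

Start with the strand $u=0$. Apply $N$ independent uniformly random writers, then the exit, and
then $N$ readers, each chosen by a fair coin from two that preserve readability. Pull the
midpoint of the last strand back through the $N$ readers, and let $\mu_N$ be the law of the
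resulting point. Every limit of such points as $N\to\infty$ lies in $\E(f)$. Prescribing the last
few writers gives the first assertion.

The boxes are uniformly separated, and so are their images. Suppose two of the sampled points
are within $\rho$ of each other. Their distance grows by a factor of at most $1/\lambda_0$ per
backward step and $E+1$ per forward step, as long as they use the same branches. For large $N$
they therefore share their last $j_1$ writers and their first $j_2$ readers, where
\[
j_1\ge\frac{\log(1/\rho)}{\log(1/\lambda_0)}-C,\qquad
j_2\ge\frac{\log(1/\rho)}{\log(E+1)}-C .
\]
Any specified choice of these branches has probability at most $2^{-(n-2)j_1-j_2}\le C\rho^\alpha$.
A weak limit point of the $\mu_N$ is the required measure.
\end{proof}

\begin{proposition}\label{prop:detect}
There is a constant $C$ with the following property. Let $f,f'\in\U$, and let $\xi$ be the
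two-sided trajectory of $f$ through a point of $\E(f)$. Suppose that
\[
(f'-f)(\xi(t))=\psi(t)e_2+h(t),
\]
where $\psi$ is measurable, does not change sign, and vanishes unless $\xi(t)\in\G$. If $J\ge1$ is
an integer and $|\int\psi\,dt|>C(\sup|h|+0.9^J)$, then $\dist_{4J}(A_f,A_{f'})\ge1$.
\end{proposition}

\begin{proof}
Suppose that $\dist_{4J}(A_f,A_{f'})<1$. Let $x^j\in R_{a_j}$ be the section points of $\xi$, and
let $\nu$ be the trace of $A_f$ from $x^{-J}\in\Theta$. There is a trace $\nu'$ of $A_{f'}$ that is
positive at every time before $4J$ at which $\nu=1$.

We first show that its section points $\tilde x^j$ lie in $R_{a_j}^+$ for $|j|\le J$. The two phases
agree initially. Suppose they differ by less than $w$ when $\xi$ begins step $j$. The difference
changes by less than $w$ during one turn. When $\xi$ has phase $\theta_{a_j}$ we have $\nu=1$, and
so $\nu'>0$. Only the pulse $\beta_{a_j}$ is nonzero within $2w$ of that phase. Hence $\chi_{a_j}$ is
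positive on the second trajectory at that time, and $\tilde x^j\in R_{a_j}^+$ because the drift is
small. At the end of the turn $\nu=1$ again, and the pulse $\beta_0$ forces the phase difference to
be less than $w$. This completes the induction.

Put $y^j=\tilde x^j-x^j$. These vectors are bounded, and for $-J\le j<J$,
\begin{equation}\label{eq:rec}
y^{j+1}=L_jy^j+O(\eps|y^j|)+\eta^j,\qquad \eta^j=F_{f'}(x^j)-F_f(x^j),
\end{equation}
where $L_j$ is the diagonal linear part of $F_{a_j}$. Let $\Pi$ be the map that follows $f'$ to the
end of the current turn. Since $D\Pi\,f'=0$, differentiating $\Pi$ along $\xi$ gives
\[
\eta^j=\int_{\text{step }j}D\Pi(\xi(t))\,(f'-f)(\xi(t))\,dt .
\]
The derivative $D\Pi$ is bounded, and $D\Pi\,e_2=\frac54e_2+O(\eps)$ where $\xi$ crosses $\G$. Write
$I=\int\psi\,dt$ and $\delta=\sup|h|+0.9^J$. Since $\psi$ has constant sign,
\[
\eta^0=\tfrac54Ie_2+O(\eps|I|+\delta),\qquad \eta^j=O(\delta)\quad(j\ne0).
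\]

Now solve~\eqref{eq:rec} one coordinate at a time. Solve the $x_1$ coordinate backward from $J$ and
the $\bar x$ coordinates forward from $-J$. Solve the $x_2$ coordinate forward from $-J$ for $j\le0$
and backward from $J$ for $j\ge1$. In each case every step contracts by a factor of at most $0.8$. With
$Y=\max_j0.9^{|j|}|y^j|$, summing the geometric series gives
\[
Y\le C(\delta+|I|+\eps Y),\qquad |y_2^0|+|y_2^1|\le C(\delta+\eps Y).
\]
The second bound has no term $|I|$, because neither of the two sums involves $\eta^0$. For small
$\eps$, the first bound gives $Y\le C(\delta+|I|)$. The $x_2$ coordinate of~\eqref{eq:rec} at $j=0$
then gives $|I|\le C(\delta+\eps|I|)$. Hence $|I|\le C\delta$.
\end{proof}

\subsection{Counting Attacks}

The set $\U$ is now fixed. Call a subset of $\U$ \emph{$T$-separated} if
$\dist_T(A_f,A_{f'})\ge1$ for all ordered pairs of distinct members. For $f\in\U$, let $\pi_f$ send a
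point with phase in $[0,1/2]$ backward along $f$ to the section $\theta=0$. If $\xi$ is the trajectory of
another field $f'\in\U$ through $x\in\E(f')$, then $D\pi_f\,f=0$ gives
\begin{equation}\label{eq:drift}
|\pi_f(\xi(t))-x|\le C\|f-f'\|_{C^0}\qquad\text{while }\xi(t)\in\G .
\end{equation}

\begin{proposition}\label{prop:attacks}
\begin{enumerate}
\item[(a)] For every $R$ there is a constant $C_R$ with the following property. If $f\in\U\cap\Hol$ has
norm less than $R$, then each neighborhood of $f$ in $\Hol$ contains, for all large $k$, a
$C_Rk$-separated set of $2^{k^n}$ fields.
\item[(b)] If $f\in\U\cap C^r$, then each $C^r$-neighborhood of $f$ contains, for all large $k$, an
$80(r+1)k$-separated set of $2^{2^k}$ fields. These are $C^\infty$ if $f$ is.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) All constants in this part depend only on $R$. For every $f'\in\U$, the trajectories through $\E(f')$
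cross the compact slice
\[
S=\{|x_1|\le2,\ |u-10e_3|\le0.55,\ \theta=1/4\}\subset\G .
\]
By holomorphic dependence on initial states and the implicit function theorem, there is $\rho>0$ with two
properties. The real Euclidean ball of radius $\rho$ about any point of $S$ lies in $\G$. The map $\pi_f$
extends holomorphically, with a uniform bound, to the complex Euclidean ball of radius $e\rho$ about that
point. Choose finitely many points $z^l\in S$ that are $\rho/4$-dense in $S$.

Let $N\ge k$ be an integer. In the Cartesian coordinates $z$ of $\R^n$, put
\[
G_l(z)=\exp\Bigl(-N\rho^{-2}\sum_i(z_i-z_i^l)^2\Bigr),\qquad
G=\sum_lG_l\,\mathbf 1_{\{\|z-z^l\|_2\le\rho\}} .
\]
For a real polynomial $p$ on $\R^{n-1}$, let $T_lp$ be the Taylor polynomial of $p\circ\pi_f$ of degree $N$
at $z^l$. Define the entire function $\Psi p=\sum_lG_l\,T_lp$, which is linear in $p$.

Suppose $p$ has degree at most $k$ in each variable and coefficients of modulus at most $2^k$. Then
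$|p\circ\pi_f|\le e^{C_1k}$ on the complex balls. Write $s=\|z-z^l\|_2/\rho$. By Cauchy's estimate, the
homogeneous Taylor term of degree $i$ has modulus at most $e^{C_1k}(s/e)^i$. Consequently
\[
|T_lp-p\circ\pi_f|\le e^{C_1k-N}\quad(s\le1),\qquad |T_lp|\le2e^{C_1k}s^N\quad(s\ge1).
\]
At real points $G_l=e^{-Ns^2}$, and $s^Ne^{-Ns^2}\le e^{-N}$ for $s\ge1$. Therefore
\begin{equation}\label{eq:psi}
|\Psi p-G\cdot(p\circ\pi_f)|\le Ce^{C_1k-N}\ \text{ on }\K,\qquad
\|(\Psi p)e_2\|_{\Hol}\le e^{C_2N}.
\end{equation}

Let $p$ range over the polynomials of this kind whose coefficients are integers in $[0,2^k]$. There are at
least $2^{k^n}$ of them. Set
\[
N=C_3k,\qquad \sigma=e^{-C_4k},\qquad f_p=f+\sigma(\Psi p)e_2 ,
\]
where the integers $C_3$ and then $C_4$ are chosen below. If $C_4>C_2C_3$, these fields tend to $f$ in $\Hol$,
uniformly in $p$, as $k\to\infty$.

Take $p\ne p'$ and put $Q=p'-p$. Some coefficient of $Q$ has modulus at least $1$. By
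Proposition~\ref{prop:large}, inequality~\eqref{eq:alpha} and Lemma~\ref{lem:remez} in the appendix, there is
$x\in\E(f_p)$ with $|Q(x)|\ge e^{-C_0k}$. Let $\xi$ be the trajectory of $f_p$ through $x$. The polynomial $Q$ is
$e^{Ck}$-Lipschitz on $[-P,P]^{n-1}$. So by~\eqref{eq:drift}, if $C_4$ is large compared with $C_3$, then
$Q(\pi_f(\xi(t)))$ has constant sign and modulus at least $\frac12e^{-C_0k}$ inside $\G$. Also, $\xi$ spends a time
bounded below within $\rho/2$ of some $z^l$, and there $G\ge e^{-N/4}$.

Apply Proposition~\ref{prop:detect} to $f_p$ and $f_{p'}$, with $\psi=\sigma G\cdot(Q\circ\pi_f)$ along $\xi$.
By the last paragraph and~\eqref{eq:psi},
\[
\Bigl|\int\psi\,dt\Bigr|\ge C^{-1}\sigma e^{-C_0k-N/4},\qquad
\sup|h|\le C\sigma e^{C_1k-N}.
\]
Choose $C_3$ with $\frac34C_3>C_0+C_1$, then choose $C_4$, and finally take $J=C_5k$ with $C_5$ large. For large
$k$ the hypothesis of Proposition~\ref{prop:detect} holds. This proves (a) with $C_R=4C_5$.

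(b) Put $\delta=4^{-k}$. For a word $\omega$ of $k$ writers, let $X_\omega(f')$ be the set of points of $\E(f')$
whose last $k$ writers spell $\omega$. It is nonempty by Proposition~\ref{prop:large}. Let $X_\omega$ be the union of
these sets over all $f'\in\U$ with $\|f'-f\|_{C^0}\le\delta$.

For large $k$, distinct sets $X_\omega$ are at least $\delta$ apart. To see this, follow two points at distance less
than $\delta$ backward, each under its own field. While their distance $\varrho$ is small they use the same branch,
and one backward step replaces $\varrho$ by at most $3(\varrho+C\delta)$. For $k+1$ steps the distance is
$O(3^k\delta)=o(1)$, so the two words agree.

Choose smooth functions $\phi_\omega:\R^{n-1}\to[0,1]$ with disjoint supports and
$\|\phi_\omega\|_{C^r}\le C\delta^{-r}$, equal to $1$ within $\delta/4$ of $X_\omega$ and to $0$ beyond $\delta/3$. Fix a
nonzero smooth $[0,1]$-valued function $\beta$ supported in $(0.1,0.4)$. For every set $\Sigma$ of words put
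\[
f_\Sigma=f+\delta^{r+1}\beta(\theta)\sum_{\omega\in\Sigma}(\phi_\omega\circ\pi_f)\,e_2 .
\]
There are at least $2^{2^k}$ such fields. They agree with $f$ outside $\G$ and are within $O(\delta)$ of $f$ in $C^r$.
Given $\Sigma\ne\Sigma'$, take $\omega$ in their symmetric difference and $x\in X_\omega(f_\Sigma)$.
By~\eqref{eq:drift}, along the trajectory of $f_\Sigma$ through $x$ the two fields differ by
$\pm\delta^{r+1}\beta(\theta)e_2$ inside $\G$, with a fixed sign. Since $0.9^{20}<1/4$,
Proposition~\ref{prop:detect} applies with $h=0$ and $J=20(r+1)k$.
\end{proof}

\subsection{Counting Models}

\begin{definition}
A family of systems with scalar output has \emph{size at most $\Phi(T)$} if, for every $c>0$, it is a countable union
of classes with the following property. For all large $T$, the class splits into at most $2^{\Phi(T)}$ parts, and
$\dist_T(B,B')\le c$ whenever $B$ and $B'$ lie in the same part.
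\end{definition}

\begin{proposition}\label{prop:models}
For every $\eps>0$:
\begin{enumerate}
\item[(a)] the parametric systems have size at most $T^2$;
\item[(b)] the $C^\infty$ systems have size at most $2^{\eps T}$;
\item[(c)] the analytic systems of order $d$ have size at most $\eps T^{d+1}$.
\end{enumerate}
\end{proposition}

Recording an analytic field directly gives only $O(T^{d+1})$ in (c), with a constant that depends on the model. That
would not separate order $n$ from order $n-1$. We gain the factor $\eps$ by recording the field only near its equilibria
and near the boundary of the initial set. Elsewhere we record maps between hyperplanes.

\begin{proof}
Fix $c$. We sort the systems into countably many groups whose members share the following data:
\begin{itemize}
\item the order $d$ and the number of vertices of the initial set;
\item a finite union $K$ of rational boxes that contains all trajectories;
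\item a rational $\delta_0>0$ and an integer $L$ such that $f$ is $L$-Lipschitz within $\delta_0$ of $K$;
\item a rational polynomial within $c/4$ of the output map on $K$.
\end{itemize}
For each group there is $\delta\in(0,\delta_0)$ such that states of $K$ within $\delta$ of each other give outputs within
$c$, in any two members of the group. Put $\zeta=e^{-(L+1)T}$. Recording the vertices of the initial set to accuracy $\zeta$
costs $O(T)$ bits.

If the fields also agree within $\zeta$ on $K$, then~\eqref{eq:gronwall} gives $\dist_T\le c$ for large $T$. For (a),
subdivide further by degree or architecture and by a bound on the coefficients. The field is then a Lipschitz function of
finitely many parameters, so it costs $O(T)$ bits. For (b), choose $r$ with $(L+1)d/r<\eps\log2$, subdivide by a bound on
the $C^r$ norm, and use (E2).

For (c), the systems with zero field near their reachable set are covered by the $O(T)$ bound just proved. The closure of
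the reachable set is connected. We may therefore subdivide the other systems so that their fields are holomorphic, not
identically zero, and bounded by a common $R$ on a common connected open set $\Omega\subset\C^d$ containing $K$. Decrease
$\delta$ so that $\Omega$ contains the closed complex $\delta$-neighborhood of $K$. Measure the distance between two members by
comparing their vertices, and their fields on this neighborhood. This makes the group separable. It is thus enough to show
that each member, with initial set $\Theta_*$ and field $f_*$, has a neighborhood that is a class of the required kind.

\emph{What is recorded.} The compact set $V=\partial\Theta_*\cup\{x\in K:f_*(x)=0\}$, with the boundary taken in $\R^d$, lies
in the zero set of a nonzero holomorphic function on $\Omega$. One such function is the product of a nonzero component of
$f_*$ and finitely many affine functions. Since $L$ is already fixed, Lemma~\ref{lem:thin} in the appendix gives
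$\sigma\in(0,\delta)$ such that the fields cost at most $\frac\eps2T^{d+1}$ bits, at accuracy $\zeta$, within distance $2\sigma$
of $V$. Let $Z$ be the open $\sigma$-neighborhood of $V$, and choose $\tau>0$ with $8R\tau<\sigma$.

For $y\in K\setminus Z$ we have $f_*(y)\ne0$, so the trajectory of $f_*$ from $y$ crosses some hyperplane transversally at time
$\tau$. By compactness and the implicit function theorem, there are finitely many balls $U_i$ covering $K\setminus Z$ and
hyperplanes $H_i$ with the following property. For all $f$ near $f_*$, the trajectory from $x\in U_i$ meets $H_i$ at a time
$t_f^i(x)\in(\tau/2,2\tau)$ in a point $h_f^i(x)$. The maps $t_f^i$ and $h_f^i$ are holomorphic and uniformly bounded on a fixed
complex neighborhood of $\overline{U_i}$.

Our class consists of the members with such a field and with vertices within $\sigma/4$ of those of $\Theta_*$. To accuracy
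$\zeta$ we record the vertices, the field within $2\sigma$ of $V$, and the restrictions of $t_f^i$ and $h_f^i$ to $U_i\cap H_j$
for all $i,j$. These restrictions are functions of $d-1$ variables, so they cost $O(T^d)$ bits by (E1). The total is at most
$\eps T^{d+1}$ for large $T$.

\emph{Why it suffices.} Let $(\Theta,f)$ and $(\Theta',f')$ have the same record, and let $\xi$ be the trajectory of $f$ from
$x\in\Theta$. Cut $\xi$ into legs at times $0=t_0<t_1<\cdots$ as follows. Let $t$ be the first time from $t_k$ on at which
$\xi(t)\notin Z$. Choose $U_i\ni\xi(t)$ and put $t_{k+1}=t+t_f^i(\xi(t))$. If there is no such $t$, the leg is infinite. Call the
leg \emph{short} if $t=t_k$ and \emph{long} otherwise. Every leg lasts at least $\tau/2$. Every leg after the first starts on some
$H_j$, and every long leg stays within $2\sigma$ of $V$.

We now choose a trajectory $\xi'$ of $f'$. If the first leg is long, start it at a point of $\Theta'$ within $\zeta$ of $x$. If the
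first leg is short, define it by $\xi'(t_1)=\xi(t_1)$, so that $|\xi'(0)-x|\le4R\tau<\sigma/2$. In this case $x$ is within $\sigma/4$
of $\Theta_*$ and at least $\sigma$ from its boundary, so the ball of radius $\sigma$ about $x$ lies in $\Theta_*$. By convexity,
$\Theta'$ contains the concentric ball of radius $3\sigma/4$. Hence $\xi'(0)\in\Theta'$.

Let $\varrho_k=|\xi(t_k)-\xi'(t_k)|$. On a long leg, \eqref{eq:gronwall} gives
\[
|\xi(t)-\xi'(t)|\le\bigl(\varrho_k+\zeta(t-t_k)\bigr)e^{L(t-t_k)}.
\]
On a short leg with $k\ge1$, the record shows that $f'$ carries $\xi(t_k)$ to within $(R+1)\zeta$ of $\xi(t_{k+1})$ in time
$t_{k+1}-t_k$. Hence
\[
\varrho_{k+1}\le\varrho_ke^{L(t_{k+1}-t_k)}+(R+1)\zeta .
\]
Only $O(T)$ legs begin before time $T$. So up to time $T$, the distance between the trajectories is $O(T\zeta e^{LT})=o(1)$ on long legs
and at the times $t_k$ with $k\ge1$. During short legs it is at most $4R\tau+o(1)<\delta$. Therefore $\dist_T\le c$ for large $T$.
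\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In (a) it suffices to treat, for each integer $R$, the fields of norm less than $R$. We may also treat each order of $B$ separately.
Compare Propositions~\ref{prop:attacks} and~\ref{prop:models} as follows.
\begin{itemize}
\item For (a), take $T=C_Rk$ and $\Phi(T)=\eps T^n$ with $\eps<C_R^{-n}$. This bounds the size of the parametric systems and of the
analytic systems of order $d<n$.
\item For (b), take $\Phi(T)=T^{d+1}$. Every $C^\infty$-neighborhood contains the smooth members of a $C^r$-neighborhood for some $r$, and
we take $T=80(r+1)k$.
\item For (c), take $T=80(r+1)k$ and $\Phi(T)=2^{\eps T}$ with $80(r+1)\eps<1$.
\end{itemize}
In each case the models have size at most $\Phi(T)$, while every nonempty open set of fields contains a $T$-separated set with more than
$2^{\Phi(T)}$ members, for arbitrarily large $T$.

Fix a rational $c>0$ and one of the countably many classes of models for this $c$. Let $\mathcal N$ be the set of fields $f$ such that
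$\Delta(A_f,B)\le1-4c$ for some $B$ in the class. Suppose that $\mathcal N$ is dense in a nonempty open set, and choose a $T$-separated set
there as above. By~\eqref{eq:gronwall}, we can move its members slightly into $\mathcal N$ while keeping $\dist_T\ge1-2c$ for all ordered
pairs. Two of the moved fields, $f$ and $f'$, have models $B$ and $B'$ in the same part of the class. The triangle inequality gives
\[
2-4c\le\dist_T(A_f,A_{f'})+\dist_T(A_{f'},A_f)
\le\Delta(A_f,B)+\Delta(A_{f'},B')+2c\le2-6c,
\]
a contradiction. So $\mathcal N$ is nowhere dense. Every field that has a model with $\Delta<1$ belongs to one of these countably many sets.
\end{proof}

\section{Discussions}

For $n>8$ the two theorems apply to the same plants. A generic analytic field in $\U$ has arbitrarily accurate $C^r$ models of order eight
for every finite $r$, and yet every analytic model of order $n-1$ is as inaccurate as a constant. The exceptional fields include every
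polynomial field in $\U$, which is its own parametric model. An arbitrarily small analytic attack on such a plant can produce a system
for which no parametric model beats the constant.

Theorem~\ref{thm:eight} is an existence result. Its table $U$ holds infinitely many entries, and we do not claim that the model survives
perturbation or that it is easier to analyze than the plant. Its consequence for verification is that, in finite smoothness, the number of
states says little about the complexity of an abstraction. Theorem~\ref{thm:hard} concerns one particular open set and the two-sided
distance. It leaves room for reduction under stability hypotheses, and for one-sided abstractions that admit spurious traces.

\subsection{Future Research Directions}

\paragraph*{The least universal order}
We do not know whether eight is optimal in Theorem~\ref{thm:eight}. Five of the variables are spent on the vote among registers.

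\paragraph*{Smooth and polynomial plants}
Does every $C^\infty$ system have arbitrarily accurate $C^\infty$ models of one fixed order? Does every polynomial system have such
polynomial models? The bounds in Proposition~\ref{prop:models} for these two classes do not distinguish between orders, so our counting
argument does not settle either question.

\appendix
\section{Two Facts about Analytic Functions}

The first fact is a Remez inequality for fractal sets. Inequalities of this type are known; see~\cite{BB}. We include a short proof of
the form we need. Write $\|Q\|$ for the largest modulus of a coefficient of a polynomial $Q$.

\begin{lemma}\label{lem:remez}
Let $\mu$ be a probability measure on a fixed cube in $\R^d$ that gives mass at most $C'\rho^\alpha$ to every cube of side $\rho$, where
$\alpha>d-1$. There is $C_0$, depending only on the cube, $C'$ and $\alpha$, such that
\[
\max_{\operatorname{supp}\mu}|Q|\ge e^{-C_0k}\|Q\|
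\]
for every $k\ge1$ and every polynomial $Q$ of degree at most $k$ in each variable.
\end{lemma}

\begin{proof}
Rescaling and translating change $\|Q\|$ by a factor $e^{O(k)}$, so assume that $\mu$ is supported in $[0,1)^d$ and $Q\ne0$. Put
$\varphi=\log|Q|$. Let $\varphi_j$ be obtained by averaging $\varphi$ over dyadic cubes of side $2^{-j}$.

On almost every line parallel to an axis, $\varphi$ is a constant plus at most $k$ terms $\log|t-a|$ with $a\in\C$. Uniformly in $a$,
\[
\int_0^1\bigl|\log|t+\ell-a|-\log|t-a|\bigr|\,dt\le C\ell\log(2/\ell)\qquad(0<\ell\le1).
\]
Indeed, the integrand is at most $2\ell/|t-a|$ where $|t-a|\ge2\ell$, and the remaining part contributes $O(\ell)$. Comparing neighboring
dyadic cubes gives $\int|\varphi_j-\varphi_{j-1}|\,dx\le Ckj2^{-j}$. This integrand is constant on cubes of side $2^{-j}$, so
\[
\int|\varphi_j-\varphi_{j-1}|\,d\mu\le Ckj\,2^{-j(\alpha-d+1)}.
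\]
Summing over $j$ gives $\int\varphi_j\,d\mu\ge\varphi_0-Ck$. So for every $j$ there is a point within $2^{-j}$ of $\operatorname{supp}\mu$ at
which $\varphi\ge\varphi_0-Ck$. By continuity of $Q$, the support itself contains such a point.

It remains to show that $\varphi_0\ge\log\|Q\|-Ck$. In one variable, every coefficient of $c\prod_i(t-a_i)$ has modulus at most
$|c|\prod_i(1+|a_i|)$, and $\int_0^1\log|t-a|\,dt\ge\log(1+|a|)-C$. So the mean of $\log|Q|$ is at least the logarithm of the modulus of any
chosen coefficient, minus $Ck$. Apply this to each variable in turn.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $\Omega\subset\C^d$ be open and connected, and let $V\subset\Omega$ be a compact subset of the zero set of a nonzero holomorphic function.
For all $R,\eps>0$ there is a neighborhood of $V$ on which the holomorphic functions on $\Omega$ bounded by $R$ cost at most $\eps N^{d+1}$
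bits at accuracy $e^{-N}$, for all large $N$.
\end{lemma}

\begin{proof}
By the Weierstrass preparation theorem, each point of $V$ is the center of affine coordinates $(z',z_d)$ and of a closed polydisc
$\{|z'|\le\rho',\ |z_d|\le\rho\}\subset\Omega$, with $\rho\le1$, having the following property. There is a monic polynomial $W$ in $z_d$, of some
degree $q$ and with coefficients holomorphic in $z'$, that vanishes on the part of $V$ in the polydisc and satisfies $|W|\ge a>0$ where
$|z_d|=\rho$. Finitely many of the open polydiscs with halved radii cover $V$. This cover does not depend on $\eps$, so it suffices to treat
one of them.

Let $F$ be holomorphic on $\Omega$ with $|F|\le R$, and let $J\ge1$. Cauchy's formula gives
\[
F(z)=\frac1{2\pi i}\oint\frac{F(z',t)}{W(z',t)^J}\,
\frac{W(z',t)^J-W(z)^J}{t-z_d}\,dt
+\frac{W(z)^J}{2\pi i}\oint\frac{F(z',t)\,dt}{W(z',t)^J(t-z_d)},
\]
with both integrals over $|t|=\rho$. The first term is a polynomial in $z_d$ of degree less than $qJ$. Its coefficients are holomorphic in $z'$
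and bounded by $C^J$.

Fix $\Lambda\ge1$ and restrict to the part of the halved polydisc where $|W|<ae^{-\Lambda}$. There the second term is at most $2Re^{-\Lambda J}$.
Take $J=\lceil2N/\Lambda\rceil$ and record each of the $qJ$ coefficients to accuracy $e^{-2N}$. This determines $F$ within $e^{-N}$ for large $N$.
By (E1) each coefficient costs $O(N^d)$ bits, with a constant independent of $\Lambda$. The total is $O(N^{d+1}/\Lambda+N^d)$, and we choose
$\Lambda$ large.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BD} C.~Bonatti and L.~J.~D\'iaz. Persistent nonhyperbolic transitive diffeomorphisms.
\emph{Ann. of Math.} 143, 1996.

\bibitem{BP} O.~Bournez and A.~Pouly. A universal ordinary differential equation.
\emph{Log. Methods Comput. Sci.} 16, 2020.

\bibitem{BB} A.~Brudnyi and Yu.~Brudnyi. Remez type inequalities and Morrey--Campanato spaces on Ahlfors regular sets.
\emph{Contemp. Math.} 445, 2007.

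\bibitem{CV} E.~Colli and E.~Vargas. Non-trivial wandering domains and homoclinic bifurcations.
\emph{Ergodic Theory Dynam. Systems} 21, 2001.

\bibitem{DN} T.~Downarowicz and S.~Newhouse. Symbolic extensions and smooth dynamical systems.
\emph{Invent. Math.} 160, 2005.

\bibitem{FN} K.~Funahashi and Y.~Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks.
\emph{Neural Networks} 6, 1993.

\bibitem{GP} A.~Girard and G.~J.~Pappas. Approximation metrics for discrete and continuous systems.
\emph{IEEE Trans. Automat. Control} 52, 2007.

\bibitem{HR} J.~Hanson and M.~Raginsky. Universal simulation of stable dynamical systems by recurrent neural nets.
In \emph{Learning for Dynamics and Control}, 2020.

\bibitem{Har} J.~Harrison. Unsmoothable diffeomorphisms. \emph{Ann. of Math.} 102, 1975.

\bibitem{KS} S.~Kiriki and T.~Soma. Takens' last problem and existence of non-trivial wandering domains.
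\emph{Adv. Math.} 306, 2017.

\bibitem{Kol} A.~N.~Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous
functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114, 1957.

\bibitem{KT} A.~N.~Kolmogorov and V.~M.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces.
\emph{Uspekhi Mat. Nauk} 14, 1959.

\bibitem{Mitra} S.~Mitra. Proving abstractions of dynamical systems through numerical simulations. arXiv:1401.1313, 2014.

\bibitem{Moore} C.~Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.} 64, 1990.

\bibitem{OAI} OpenAI. A zero-entropy system without a smooth positive-volume model. Preprint, September 2026.

\bibitem{Ost} P.~A.~Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull. Amer. Math. Soc.} 71, 1965.

\bibitem{PB} Y.~Pan and H.~B\"olcskei. Recovering governing equations from solution data: identifiability bounds for linear and
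nonlinear ODEs. arXiv:2606.27285, 2026.

\bibitem{PHB} Y.~Pan, C.~Hutter and H.~B\"olcskei. Metric-entropy limits on the approximation of nonlinear dynamical systems.
arXiv:2407.01250, 2024.

\bibitem{TAJP} P.~Tabuada, A.~D.~Ames, A.~Julius and G.~J.~Pappas. Approximate reduction of dynamic systems.
\emph{Systems Control Lett.} 57, 2008.

\bibitem{Vit} A.~G.~Vitushkin. On Hilbert's thirteenth problem. \emph{Dokl. Akad. Nauk SSSR} 95, 1954.

\end{thebibliography}

\end{document}
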